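# When Selective Sampling Beats Random Sampling in Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Outline.** Matsushima and Brbić [1] scale up sparse subspace clustering (SSC) by representing every point through a small selected subsample. Their bound on its size is the same for selected and for random points, which leaves open whether selection helps. We study this question for $N$ noiseless points drawn uniformly from $L$ subspaces of dimension $d$ in $\mathbb R^M$. The answer depends on the size of $\log N$ relative to $L$.

- Section A states the problem and gives a new selection rule, which takes the subspaces as input.
- Section B shows that this rule needs only the optimal $O(dL)$ points on **every** arrangement of distinct subspaces. Basis pursuit then represents all but a $\delta$ fraction of the data within the correct subspace. We assume $d\ge CL$ and $N\ge(d/(\gamma\delta))^{CL}$, where $\gamma$ bounds from below the sine of the *largest* principal angle of each pair.
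- Section C treats random subspaces with $d/M=\alpha$, large $L$, $d\ge L^C$ and $d^2\le N\le \exp(L^c)$. There **no** selection rule succeeds with $dL^{1/(1-\alpha)-\varepsilon}$ points, even if it knows the labels and has unlimited time.
- Section D shows that random sampling attains this exponent, so selection cannot improve on it in that regime. It also shows that on two hyperplanes, random sampling and full SSC need exponentially many points, while $O(d)$ points selected from polynomially many suffice.

All results concern the support of the representations, not the connectivity of the affinity graph. The range between the two conditions on $N$ remains open.

## A: Problem and algorithm

### Optimization problem

Let $\Pi_k$ be the orthogonal projection onto the subspace $\mathcal S_k$. In the *semi-random model* the subspaces are fixed, and cluster $k$ consists of $N/L$ independent uniform points on the unit sphere of $\mathcal S_k$. In the *random model* the subspaces are also independent and uniformly distributed.

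Given a subsample $S\subset[N]$, the method of [1] represents a point $x$ by solving

$$\min_c\ \tfrac12\Big\|x-\sum_{j\in S}c_jx_j\Big\|^2+\lambda\|c\|_1. \tag{1}$$

We write $\lambda=0$ for its noiseless form, basis pursuit:

$$\min_c\ \|c\|_1\quad\text{subject to}\quad \sum_{j\in S}c_jx_j=x. \tag{2}$$

When $x=x_i$, the index $i$ is removed from $S$.

**Definition.** A point $x\in\mathcal S_\ell$ is *detected* if (2) is feasible and all its solutions are supported on cluster $\ell$. It is *$\varepsilon$-weakly detected* if, for some $\lambda\ge0$, some solution is supported on cluster $\ell$ and satisfies $\|\sum_jc_jx_j\|\ge\varepsilon\|x\|$.

Our positive results give detection, and Theorem 2 excludes even weak detection. Both notions are invariant under scaling of $x$. The dual of (2) maximizes $\langle\nu,x\rangle$ over

$$D=\{\nu:\ |\langle\nu,x_j\rangle|\le1\text{ for all }j\in S\}.$$

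We write $D_k\supset D$ for the set defined by the constraints of cluster $k$ alone.

We use Gaussian and spherical concentration [9], and two further standard facts.

**(F1)** With probability at least $1-e^{-d}$, a sample of $C(d/p)\log(2/p)$ i.i.d. points in $\mathbb R^d$ meets every half-space of probability at least $p$ [7].

**(F2)** The projection of a uniform point of $\mathbb S^{d-1}$ onto $q<d$ dimensions has density

$$\frac{\Gamma(d/2)}{\pi^{q/2}\,\Gamma((d-q)/2)}\,(1-\|y\|^2)^{(d-q-2)/2}.$$

If $d\ge(q+2)^2$, this is at most twice the density of $\mathcal N(0,I/d)$. One coordinate lies in $[-s,s]$ with probability at most $s\sqrt d$.

### Earlier work

Soltanolkotabi and Candès [2] prove that full SSC detects all points in the random model when $d/M\lesssim\log(N/dL)/\log N$. In the semi-random model they need an affinity that is a logarithmic factor below its maximum. The dual certificates we use come from [2, 3].

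Uniform subsamples were proposed in [4], and selected ones in [1, 5, 6]. The bound $O(dL+L^2\log L)$ of [1] assumes that the coherence between clusters is below their persistent inradius. We know of no earlier lower bound covering all selection rules. Nor do we know a guarantee for (2) covering every arrangement of a fixed number of subspaces with polynomially many points.

### Pseudocode

The rule selects points whose projections onto $O(L)$ directions are tiny and prescribed. These directions then dominate the cost in (2), which lets us plant a small linear program inside it. The device that switches its constraints on and off is borrowed from disjunctive programming [8].

Restrict to the span of the subspaces, so that $M\le dL$. Put $P=(d/(\gamma\delta))^4$ and $\kappa=P^{-7}$. Choose the following objects, which exist by Lemma 1.

- Unit vectors $n_i\perp\mathcal S_i$ with $\|\Pi_kn_i\|\ge\gamma/L^2$ for $k\ne i$. Let $y(x)=(\langle n_i,x\rangle)_{i\in[L]}$ and $E_k=\operatorname{span}\{\Pi_kn_i:i\in[L]\}$.
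- A $(2L+1)\times M$ matrix $G$ with $\|G\|\le d$ whose restriction to each $\mathcal S_k\ominus E_k$ is onto, with all $2L+1$ singular values at least 1. Write $Gx=(g(x),z(x),f(x))\in\mathbb R\times\mathbb R^L\times\mathbb R^L$.

Define the linear map

$$\varphi(x)=P^8\big(P^4g(x),\ y(x),\ P^{-6}z(x),\ P^{-6}f(x)\big).$$

Let $F_k=E_k+\Pi_k(\text{row space of }G)$ and $B_k=\mathcal S_k\ominus F_k$. Then $\dim F_k\le3L$, and $\varphi$ is injective on $F_k$ and zero on $B_k$.

The *patterns* of cluster $k$ are the vectors $\pi=(1-b/4,a^y,a^z,a^f)$ in Table 1. There $i$ ranges over $[L]\setminus\{k\}$ and $v$ over an orthonormal basis of $E_k$.

Table 1: Patterns of cluster $k$. The constant $C_0$ is fixed in Lemma 1.

| Type | $a^y$ | $a^z$ | $a^f$ | $b$ |
|---|---|---|---|---|
| 0 ($C_0d$ copies) | $0$ | $0$ | $\kappa e_k$ | $\kappa$ |
| 1 | $\pm y(v)$ | $\mp y(v)$ | $\kappa e_k$ | $\kappa$ |
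| 2 | $0$ | $\pm e_i$ | $e_i+\kappa e_k$ | $1+\kappa$ |
| 3 | $0$ | $\pm e_k$ | $2e_k$ | $2$ |
| 4 | $0$ | $0$ | $-e_i+\kappa e_k$ | $\kappa$ |
| 5 | $0$ | $0$ | $-\frac12e_k-\sum_{i\neq k}e_i$ | $-\frac12$ |

**Algorithm 1** Pattern selection

```
Require: data, subspaces, parameters γ and δ
1: S ← ∅
2: for k ∈ [L] do
3:     split cluster k into equal batches, one per pattern (counting copies)
4:     for each pattern π of cluster k do
5:         t ← the vector of F_k with φ(t) = π
6:         add to S the first point of π's batch whose projection
           onto F_k is within P^(-50) of t
7: return S
```

### Time and memory complexity

The output has at most $L(C_0d+5L)$ points. Once the $F_k$ and the labels are available, the scan takes $O(NML)$ time and memory independent of $N$. Since the rule is given the subspaces, it shows what a subsample can achieve and is not itself a clustering method.

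## B: Semi-random data model

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, $d\ge CL$ and $0<\delta<1$. Assume that for all $k\ne\ell$, the subspace $\mathcal S_k$ contains a unit vector at distance at least $\gamma>0$ from $\mathcal S_\ell$. In the semi-random model with*

$$N\ge\big(d/(\gamma\delta)\big)^{CL},$$

*with probability at least $1-2Le^{-d}$, Algorithm 1 returns a set $S$ of size at most $CdL$ for which all but $\delta N$ data points are detected.*

The subspaces may intersect, and may even be hyperplanes. The order $dL$ is optimal, because a cluster with fewer than $d$ selected points almost surely has no detected point. The proof rests on three lemmas, all under the assumptions of the theorem.

**Lemma 1.** *The vectors $n_i$ and the matrix $G$ exist. With probability at least $1-(L+1)e^{-d}$, Algorithm 1 finds a point for every pattern, and the following holds for every $k$.*

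1. *Each selected point $x_j$ of cluster $k$ is within $P^{-50}$ of $\tilde x_j=t_j+u_j$, where $t_j\in F_k$, $\varphi(t_j)$ is its pattern, $u_j\in B_k$ and $\|u_j\|\le1$.*
2. *The convex hull of the $u_j$ of type 0 contains the ball of radius $1/P$ in $B_k$.*

*Proof.* Fix $i$. For $k\ne i$ choose a unit vector $v_k\in\mathcal S_k$ with $\|(I-\Pi_i)v_k\|\ge\gamma$. Let $n_i$ be a uniform unit vector in the span of the vectors $(I-\Pi_i)v_k$. By (F2), $|\langle n_i,v_k\rangle|<\gamma/L^2$ has probability at most $L^{-3/2}$, so a suitable $n_i$ exists. Since $d\ge CL$, a standard Gaussian matrix satisfies the requirements on $G$ with positive probability.

To solve $\varphi(t)=\pi$, take the $E_k$-component of $t$ to be $\pm P^{-8}v$ for type 1 and zero otherwise. Add the least-norm vector of $\mathcal S_k\ominus E_k$ that gives $Gt$ its required value. Then $t\in F_k$ and $\|t\|\le1/P$.

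By (F2), the projection of a data point onto $F_k$ has density at least $1/2$ near $t$. Each point therefore passes line 6 with probability at least $P^{-154L}$. For large $C$, all batches succeed except with probability $e^{-d}$.

Let $u_j$ be the $B_k$-component of $x_j$, so $1/2\le\|u_j\|\le1$. The algorithm inspects only $F_k$-components, so the directions of the $u_j$ are independent and uniform in $B_k$. For a unit vector $\theta\in B_k$, such a direction has inner product at least $2/P$ with $\theta$ with probability at least $1/4$. Now (F1) gives the second claim for a suitable $C_0$. □

Call a unit vector $x\in\mathcal S_\ell$ *good* if $|g(x)|\ge2/P$ and $|y_i(x)|\ge2/P$ for all $i\ne\ell$. Fix a good $x$, and change its sign if necessary so that $g(x)>0$. Put $\xi_i=\operatorname{sign}y_i(x)$ for $i\neq\ell$ and $\xi_\ell=0$. Define

$$p=(1,\ \xi/4,\ \xi/4,\ e_\ell/4),\qquad \nu^*=\varphi^\top p .$$

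Then $\|\nu^*\|\le P^{14}$. A selected point of cluster $\ell$ is *active* unless it has type 2 and $a^z=-\xi_ie_i$.

**Lemma 2.** *The value $\langle\nu^*,\tilde x_j\rangle$ equals $1$ for active points and $1/2$ for the other selected points of cluster $\ell$. For the selected points of other clusters it lies in $[1/4,\,1-\kappa/4]$.*

*Proof.* We have $\langle\nu^*,\tilde x_j\rangle=\langle p,\pi\rangle=1-s/4$, where

$$s=b-\langle\xi,a^y+a^z\rangle-a^f_\ell .$$

For a pattern of cluster $\ell$, Table 1 gives $s=0$, except that type 2 gives $s=1\mp\xi_i$. For a pattern of another cluster, the possible values of $s$ are as follows.

| Type | 0, 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $s$ | $\kappa$ | $\kappa,\ 2+\kappa$ | $1,\ 3$ | $\kappa,\ 1+\kappa$ | $1/2$ |

All of them lie in $[\kappa,3]$. □

**Lemma 3.** *Every $x'\in\mathcal S_\ell$ with $\|x'-x\|\le P^{-2}$ is a nonnegative combination of the active $\tilde x_j$, with total weight $\langle\nu^*,x'\rangle\le P^{13}$.*

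*Proof.* We represent $x'/P^8$. Write its image under $\varphi$ as $(P^4g,y,\tilde z,\tilde f)$. Then $g\ge1/P$, $y_\ell=0$, $\xi_iy_i\ge1/P$ for $i\neq \ell$, and $\|\tilde z\|,\|\tilde f\|\le P^{-5}$.

Put $\Lambda=\langle\nu^*,x'\rangle/P^8$. It lies in $[P^3/2,\,3dP^4]$, so $P^{-4}/2\le\kappa\Lambda\le P^{-2}$. Define

$$w=\frac{\kappa\Lambda+(2-\kappa)|\tilde z_\ell|-\tilde f_\ell}{1/2+\kappa}\in[0,\,3P^{-2}].$$

Assign weights as follows.

- Type 1 receives the absolute coordinates of $x'$ in the basis of $E_\ell$, on the patterns of matching sign.
- The active point of type 2 with index $i$ receives $|y_i+\tilde z_i|$.
- Type 3 receives $|\tilde z_\ell|$, on the pattern of matching sign.
- Type 4 with index $i$ receives $|y_i+\tilde z_i|-w-\tilde f_i$, which is nonnegative.
- Type 5 receives $w$.

These weights sum to at most $P$. Give type 0 the remainder of $\Lambda$, which is at least $P^3/3$.

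By construction, the combined pattern has second block $y$ and third block $\tilde z$. Its last block equals $\tilde f_i$ in each position $i\ne\ell$. In position $\ell$ it equals

$$\kappa(\Lambda-w-|\tilde z_\ell|)+2|\tilde z_\ell|-w/2=\tilde f_\ell .$$

The first coordinate also matches, because the total weight is $\Lambda$ and $\langle p,\pi\rangle=1$ for active patterns. Hence the $F_\ell$-components agree.

The $B_\ell$-component left for type 0 has norm at most $P+1\le P^2/3$. By Lemma 1, it is obtained by distributing the type-0 weight suitably among the copies. □

We can now complete the argument.

### Proof of Theorem 1

*Proof.* Let $x\in\mathcal S_\ell$ be good. Replacing $\tilde x_j$ by $x_j$ changes $\langle\nu^*,\cdot\rangle$ by at most $P^{-36}$. By Lemma 2, the vector $\Pi_\ell\nu^*/(1+P^{-36})$ lies in $D_\ell$. Its objective value is at least $\langle\nu^*,x\rangle-P^{-23}$.

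Let $\theta\in D_\ell\cap\mathcal S_\ell$ have at least this value. For $x'$ as in Lemma 3,

$$\langle\theta,x'\rangle\le\langle\nu^*,x'\rangle\,(1+P^{-50}\|\theta\|)\le\langle\nu^*,x'\rangle+P^{-37}\|\theta\|.$$

Subtracting gives $\langle\theta-\nu^*,x'-x\rangle\le P^{-23}+P^{-37}\|\theta\|$. Take $x'-x$ of length $P^{-2}$ in the direction of $\theta-\Pi_\ell\nu^*$. This yields

$$\|\theta-\Pi_\ell\nu^*\|\le3P^{-21}.$$

In particular, the dual problem of cluster $\ell$ has an optimum $\theta\in\mathcal S_\ell$, and $\theta$ satisfies this bound. By duality, $x$ has a representation within cluster $\ell$ of cost $\langle\theta,x\rangle$.

Let $\nu=\theta+(I-\Pi_\ell)\nu^*$. Then $\nu\in D_\ell$, and every selected point of another cluster satisfies

$$|\langle\nu,x_j\rangle|\le1-\kappa/4+P^{-36}+3P^{-21}<1.$$

A representation that uses such a point therefore costs strictly more than $\langle\nu,x\rangle=\langle\theta,x\rangle$. So $x$ is detected.

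Selected points have $|g(x_j)|<2/P$, so good data points lie outside $S$. By (F2), a uniform point of $\mathcal S_\ell$ fails to be good with probability at most $2L^3\sqrt d/(\gamma P)\le\delta/2$. By Hoeffding's inequality, at most $\delta N$ data points are not good, except with probability $e^{-d}$. □

## C: Random data model

**Theorem 2.** *Fix $\alpha,\varepsilon\in(0,1)$. There are $c,C>0$ with the following property. Consider the random model with*

$$d/M=\alpha,\qquad L\ge C,\qquad d\ge L^C,\qquad d^2\le N\le\exp(L^c).$$

*With probability at least $1-3e^{-d}$, every $S\subset[N]$ with*

$$|S|\le d\,L^{1/(1-\alpha)-\varepsilon}$$

*leaves all but $L^{-c}N$ data points not $\varepsilon$-weakly detected. Moreover, for every such $S$, a new uniform point of a uniformly chosen subspace is $\varepsilon$-weakly detected with probability at most $L^{-c}$.*

The theorem covers the rules of [1, 5, 6] and every choice of $\lambda$. The difficulty is that a subsample can be very far from random, as Theorem 1 shows. We prove that any subsample that succeeds would allow the label of a point to be guessed from $O(\log^2N)$ linear measurements. This is impossible for random subspaces.

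Decreasing $\varepsilon$ strengthens the theorem, so assume $\beta=\alpha/(1-\alpha)-\varepsilon>0$. Then $|S|\le dL^{1+\beta}$. Let $\eta\le1/32$ be small in terms of $\alpha$ and $\varepsilon$, and put

$$c=\eta/10,\qquad h=\log N\le L^c,\qquad L'=\lceil L^{1-\eta}\rceil .$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,\varepsilon,\eta$, and $C$ is chosen last. We write $\Pi_W$ and $\Pi_W^\perp$ for the projections onto a subspace $W$ and its complement. The proof uses four lemmas.

**Lemma 4.** *With probability at least $1-e^{-M}$, all $u,v\in\mathbb R^M$ satisfy*

$$\sum_k\langle u,(\Pi_k-\alpha I)v\rangle^2=O(\|u\|^2\|v\|^2).$$

*Consequently, every matrix $U$ with $q$ orthonormal columns satisfies*

$$\sum_k\|U^\top\Pi_kU-\alpha I\|_F^2=O(q^2). \tag{3}$$

*Proof.* For fixed unit vectors $u,v$, the variables $\langle u,(\Pi_k-\alpha I)v\rangle$ are independent and centered. By polarization and spherical concentration, they are subgaussian with variance proxy $O(1/M)$. So is their combination with any fixed unit vector $b\in\mathbb R^L$.

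Take $1/6$-nets for $u$, $v$ and $b$, of total size at most $13^{2M+L}\le13^{3M}$. The norm of a trilinear form is at most twice its maximum on these nets, so a union bound proves the first claim. Summing over pairs of columns gives (3). □

From now on, fix subspaces satisfying Lemma 4. A *signed point* is a vector $\pm x_j$. A set $J$ is *$n$-balanced* if it consists of $n$ signed points from each of $L'$ clusters, where $dL^{-\eta}\le n\le dL^{\beta+1}$. Define $\tau(n)\geq 1$ and $\omega_J$ by

$$(1+\eta)^3\,\frac{\tau(n)^2}{2}=\log\frac nd+(1-3\eta)\log L,\qquad \omega_J(\nu)=\max_{a\in J}\langle\nu,a\rangle-\frac1{|J|}\sum_{a\in J}\langle\nu,a\rangle .$$

The next lemma is in the spirit of Chang's lemma [10], which says that a set of density $e^{-h}$ is biased in only $O(h)$ independent directions.

**Lemma 5.** *With probability at least $1-e^{-M}$, every $n$-balanced $J$ has the following properties.*

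*(a) $J$ is not contained in a slab of width $N^{-3}$.*

*(b) There are subspaces $W\subset W'$ with $\dim W=O(h)$ and $\dim W'\le\sqrt d$ such that, for all $\nu$,*

$$\|\Pi_W^\perp\nu\|\le2\sqrt M\,\omega_J(\nu),\qquad \|\Pi_{W'}^\perp\nu\|\le\frac{\sqrt M\,\omega_J(\nu)}{(1-\eta)\tau(n)} .$$

*Proof.* **Step 1: counting.** For affine functions $Z_1,\dots,Z_K$, consider the set

$$B=\{x:\ Z_i(x)\le1\text{ for all }i,\text{ and }Z_i(x)\ge-\eta\text{ for at least }\eta K/4\text{ indices }i\}.$$

We show that the following holds simultaneously for all $K$ and $B$, except with probability $e^{-M}$:

$(*)$ The clusters in which $B$ has probability at most $N^{-2}$ have, in total, $O(KMh)$ signed points in $B$.

Draw an independent copy of the data. For a given $B$, the copy has no signed point of these clusters in $B$ with probability at least $1/2$. On the $4N$ signed points of both samples, the pairs consisting of a set $B$ and a set of clusters have at most $2^L(4N+1)^{2K(M+1)}$ traces.

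Now swap each data point with its copy independently at random. For a given trace, the probability that $r$ or more indices are hit in the data and none in the copy is at most $2^{-r}$. Taking $r$ to be a large multiple of $KMh$ and summing over $K$ proves $(*)$.

Slabs are the case $K=1$. By Lemma 4, a unit normal $u$ has $\|\Pi_ku\|^2\ge\alpha/2$ for all but $O(1)$ clusters. In those clusters, a slab of width $N^{-3}$ has probability at most $N^{-2}$. Since $|J|\ge dL^{1-2\eta}$ greatly exceeds $Mh$, part (a) follows.

**Step 2: a forbidden sequence.** Let $t\in\{1,\tau(n)\}$ and $K=\lceil C_1h\,e^{(1+\eta)^3t^2/2}\rceil$, with $C_1$ a large constant. We claim that there are no vectors $\nu_1,\dots,\nu_K$ such that, for each $i$, we have $\omega_J(\nu_i)\le1$ and

$$\sigma_{ik}:=d^{-1/2}\operatorname{dist}\big(\Pi_k\nu_i,\ \operatorname{span}\{\Pi_k\nu_j:j<i\}\big)\ge1/t$$

for all but $\sqrt L$ clusters $k$.

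Suppose they exist. Let $Z_i$ be $\langle\nu_i,\cdot\rangle$ minus its mean on $J$. On $J$, the function $Z_i$ has mean zero and is at most 1. Hence $Z_i\ge-\eta$ on at least an $\eta/2$ fraction of $J$. Averaging over $i$ gives $|B\cap J|\ge\eta|J|/4$.

Discard the clusters with $\sigma_{ik}<1/t$ for more than $\eta K/16$ indices $i$. There are $O(\sqrt L)$ of them, so at least $\eta|J|/8$ points of $B\cap J$ remain.

Fix a remaining cluster $k$, draw $x\sim\mathcal N(0,\Pi_k/d)$, and reveal $Z_1(x),Z_2(x),\dots$ in order. Given the past, $Z_i$ is Gaussian with standard deviation $\sigma_{ik}$. Call step $i$ *risky* if $\sigma_{ik}\ge1/t$ and the conditional probability of $Z_i\ge-\eta$ is at least $\eta/16$.

At a risky step the conditional mean is at least $-\eta-O(\sigma_{ik})$. So $Z_i>1$ has conditional probability $\Omega(e^{-(1+\eta)^3t^2/2})$. For large $C_1$, the probability of passing $\eta K/16$ risky steps without this event is at most $N^{-2}/4$.

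If there are fewer risky steps, then $x\in B$ requires $Z_i\ge-\eta$ at $\eta K/8$ or more steps where this has conditional probability below $\eta/16$. By Azuma's inequality, that also has probability at most $N^{-2}/4$.

The set $B$ depends on at most $K$ coordinates, and $d\ge(K+2)^2$. By (F2), $B$ has probability at most $N^{-2}$ under the uniform law on the sphere of $\mathcal S_k$. Now $(*)$ gives

$$\eta\, nL'/8=O(KMh)=O(h^2nL^{1-3\eta}),$$

which is false. This proves the claim.

**Step 3: construction of $W$.** As long as possible, choose $\nu_i$ with $\omega_J(\nu_i)\le1$ at distance at least $2\sqrt M$ from the span of its predecessors. Suppose this continues for the $K=O(h)$ steps corresponding to $t=1$.

By (3), all but $O(h^2)$ clusters satisfy $\|\Pi_kv\|\ge\sqrt\alpha\|v\|/2$ for every $v$ in the span of $\nu_1,\dots,\nu_K$. For these clusters $\sigma_{ik}\ge1$, which contradicts Step 2. So the process stops earlier. Let $W$ be the span at that time. The first inequality follows by homogeneity.

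**Step 4: construction of $W'$.** Start a new sequence, and put $\tau=\tau(n)$. At each step let $V$ be the span of $W$ and the vectors chosen so far, and let $W'=V+\sum_k\Pi_kV$. If possible, choose the next vector $\nu$ with $\omega_J(\nu)\le1$ so that $u=\Pi_{W'}^\perp\nu$ has norm at least $\sqrt M/((1-\eta)\tau)$.

Put $v=\Pi_W^\perp\nu$. By Step 3, $\|v\|\le2\tau\|u\|$. The vector $\Pi_ku$ is orthogonal to both $V$ and $\Pi_kV$. Therefore

$$\operatorname{dist}(\Pi_k\nu,\Pi_kV)\ \ge\ \frac{\langle v,\Pi_ku\rangle}{\|\Pi_ku\|}=\frac{\alpha\|u\|^2+\langle v,(\Pi_k-\alpha I)u\rangle}{\|\Pi_ku\|}.$$

By Lemma 4, the right side is at least $(1-\eta)\sqrt\alpha\|u\|\ge\sqrt d/\tau$ for all but $O(\tau^2)$ clusters. Step 2 with $t=\tau$ therefore forces the process to stop. At that time the second inequality holds, and $\dim W'\le L^{O(1)}\le\sqrt d$. □

Fix data satisfying Lemma 5, and a subsample with $|S|\le dL^{1+\beta}$. Put $n_i=\lceil dL^{(i-1)\eta}\rceil$.

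**Lemma 6.** *Assume that at least $L'$ clusters have at least $n_0$ signed selected points. Then $\|\nu\|\le2N^3$ for all $\nu\in D$. Moreover, for every $\bar\nu\in D$ there are a number $R\ge N^{-3}$, subspaces $W\subset W'$ with dimensions as in Lemma 5, and a set $\mathcal E$ of $O(L^{1-\eta})$ clusters, with two properties.*

*(i) Every random vector $\nu\in D$ with mean $\bar\nu$ satisfies*

$$\mathbb E\|\Pi_{W'}^\perp\nu\|\le R,\qquad \mathbb E\|\Pi_W^\perp\nu\|\le R\log L .$$

*(ii) Let $k\notin\mathcal E$, $x\sim\mathcal N(0,\Pi_k/d)$ and $r=(1+8\eta)R$. With probability at least $1-e^{-d/L}$, there is $\theta\in\mathcal S_k$ with*

$$\bar\nu+\theta\in D_k,\qquad \|\theta-rx\|\le rL^{-\eta/4}.$$

*Proof.* The signed selected points contain a balanced set and lie in a slab of width $2/\|\nu\|$. So Lemma 5(a) gives the first claim.

Give each signed selected point $a$ the slack $s(a)=1-\langle\bar\nu,a\rangle\ge0$, and rank the points of each cluster by increasing slack. Let $I$ be the least integer with $(I-1)\eta\ge\beta+2\eta$.

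For $0\le i\le I$, consider the clusters with at least $n_i$ signed selected points. Let $\mathcal K_i$ consist of the $L'$ of them whose $n_i$-th slack is smallest, or of all of them if there are fewer than $L'$. If $|\mathcal K_i|=L'$, let $J_i$ consist of the first $n_i$ points of each of these clusters, and let $s_i$ be the largest slack in $J_i$. Otherwise let $s_i=\infty$. Put

$$\mathcal E=\bigcup_i\mathcal K_i,\qquad R=\min_i\frac{\sqrt M\,s_i}{(1-\eta)\tau(n_i)} .$$

By assumption $s_0<\infty$. Since $n_IL'>2|S|$, every cluster with at least $n_I$ signed selected points belongs to $\mathcal E$.

If $s_i<1/2$, then $\|\bar\nu\|\ge1/2$ and $J_i$ lies in a slab of width $2s_i$. So Lemma 5(a) gives $s_i\ge N^{-3}/2$ for every $i$, and hence $R\ge N^{-3}$.

Take $W$ and $W'$ from Lemma 5(b) for the minimizing $J_i$. For $\nu\in D$ we have $\omega_{J_i}(\nu)\le1-|J_i|^{-1}\sum_{a\in J_i}\langle\nu,a\rangle$. The right side is affine in $\nu$, and its expectation is at most $s_i$. This proves (i).

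For (ii), let $U\subset\mathcal S_k$ be the orthogonal complement of the points of cluster $k$ with rank below $n_0$. Define

$$\mathcal C=\{x\in\mathcal S_k:\ |\langle r\Pi_Ux,a\rangle|\le s(a)\text{ for all }a\text{ of cluster }k\text{ with rank at least }n_0\}.$$

A point with rank in $[n_i,n_{i+1})$ has slack at least $s_i\ge(1-\eta)\tau(n_i)R/\sqrt M$. The variable $\langle r\Pi_Ux,a\rangle$ has standard deviation at most $r/\sqrt d$. Its constraint therefore fails with probability at most $2L^{-\alpha(1+i\eta)+C_\alpha\eta}$, where $C_\alpha$ depends only on $\alpha$.

Since $n_{i+1}\le2dL^{i\eta}$ and $i\eta\le\beta+4\eta$, these probabilities sum to

$$O\big(d\,L^{(1-\alpha)\beta-\alpha+(C_\alpha+4)\eta}\big)\le\tfrac12dL^{-\eta}.$$

Here we used $(1-\alpha)\beta-\alpha=-(1-\alpha)\varepsilon$ and chose $\eta$ small.

Šidák's inequality [11] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\mathbb P(\mathcal C)\ge\exp(-dL^{-\eta})$. Gaussian concentration gives

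$$\mathbb P(\mathcal C)\,\mathbb P\{\operatorname{dist}(x,\mathcal C)>u\}\le e^{-du^2/4}.$$

Also $U$ has codimension below $n_0$. So, except with probability $e^{-d/L}$, both $\operatorname{dist}(x,\mathcal C)$ and $\|x-\Pi_Ux\|$ are at most $L^{-\eta/4}/2$. Take $\theta=r\Pi_Ux'$, where $x'$ is the point of $\mathcal C$ nearest to $x$. □

In the rest of this section, $\ell$ is uniform on $[L]$ and $x\sim\mathcal N(0,\Pi_\ell/d)$.

**Lemma 7.** *Suppose that a procedure adaptively measures $q\le L^{1/32}$ linear functionals of $x$, and outputs a list of at most $m$ clusters. Then the list contains $\ell$ with probability at most $m/L+O(L^{-1/32})$.*

*Proof.* We may assume that the measured directions are orthonormal. Let $y\in\mathbb R^q$ be the answers multiplied by $\sqrt M$, and let $U(y)$ be the matrix of the directions that they determine. Put $\Sigma_k(y)=U(y)^\top\Pi_kU(y)/\alpha$.

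Each direction depends only on earlier answers. By the chain rule, given $\ell=k$, the density of $y$ is the $\mathcal N(0,\Sigma_k(y))$ density evaluated at $y$, wherever $\Sigma_k(y)$ is invertible.

By (3), for each $y$, all but $\sqrt L$ clusters have $\|\Sigma_k(y)-I\|_F=O(qL^{-1/4})$. For these clusters and $\|y\|^2\le L^{1/16}$, the density is at least $1-O(L^{-1/8})$ times the standard Gaussian density.

The standard Gaussian measure of $\{\|y\|^2>L^{1/16}\}$ is at most $L^{-1/32}$. Integrating over $y$, and averaging over these clusters outside the list, shows that the list misses $\ell$ with probability at least $1-m/L-O(L^{-1/32})$. □

We now combine the lemmas. The repeated conditioning below follows the idea of correlation rounding [12].

### Proof of Theorem 2

*Proof.* We first bound the probability that $x$ is weakly detected. For every $\lambda\geq 0$, the fitted vector $\hat x=\sum_jc_jx_j$ satisfies $\|\hat x\|^2\le\langle x,\hat x\rangle$. So $\|\hat x\|$ is at most the norm of the projection of $x$ onto the span of the points used.

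Suppose the assumption of Lemma 6 fails. Then all but $L'$ clusters have selected points spanning fewer than $n_0$ dimensions. Markov's inequality bounds the probability of weak detection by $O(L^{-\eta})$. We may therefore apply Lemma 6.

**The case $\lambda=0$.** Let $A$ be the event that $|\|x\|-1|\le\eta/2$ and some solution of (2) is supported on cluster $\ell$. We may assume $\mathbb P(A)\ge1/L$. Let $\mu$ be the law of $(\ell,x)$ conditioned on $A$.

Let $\nu=\nu(x)$ be a vertex of $D$ maximizing $\langle\nu,x\rangle$. On $A$, duality gives

$$\langle\nu,x\rangle\ge\langle\nu',x\rangle\qquad\text{for all }\nu'\in D_\ell. \tag{4}$$

We build a tree of cells in $\mathbb R^M$, of depth $H=\lceil8h/\eta\rceil$, with root $\mathbb R^M$. For a cell $\Gamma$ of positive $\mu$-mass, put

$$\bar\nu_\Gamma=\mathbb E_\mu[\nu\mid\Gamma],\qquad \bar x_\Gamma=\mathbb E_\mu[x\mid\Gamma],\qquad \Delta_\Gamma=\mathbb E_\mu[\langle\nu-\bar\nu_\Gamma,x\rangle\mid\Gamma].$$

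The integrand in $\Delta_\Gamma$ is nonnegative. Apply Lemma 6 to $\bar\nu_\Gamma$ to obtain $R_\Gamma,W_\Gamma,W'_\Gamma,\mathcal E_\Gamma$. Split $\Gamma$ according to the position of $\Pi_{W_\Gamma}x$ in a grid of cubes of diameter $N^{-7}$, and keep the parts of positive mass. The tree has at most $e^{O(h^3)}\le e^L$ cells.

Call $(\ell,x)$ *regular* if the following hold for every cell $\Gamma$ containing $x$:

- $\mu(\Gamma)\ge e^{-\sqrt d}$;
- $\|\Pi_{W'_\Gamma}x\|\le1/L$;
- either $\ell\in\mathcal E_\Gamma$, or the vector $\theta$ of Lemma 6(ii) exists.

By a union bound over all cells, the irregular pairs have $\mu$-mass at most

$$e^{L-\sqrt d}+Le^L\big(e^{-\Omega(d/L^2)}+e^{-d/L}\big)\le N^{-20}.$$

Every unit linear functional of $x$ is subgaussian with variance proxy $1/d$. Hence a cell of mass at least $e^{-\sqrt d}$ satisfies

$$\|\bar x_\Gamma\|^2\le2(\sqrt d+\log L)/d\le L^{-2}.$$

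Call $\Gamma$ *terminal* if $\mu(\ell\in\mathcal E_\Gamma\text{ or irregular}\mid\Gamma)>\eta$. For a regular pair in $A$ with $x\in\Gamma$ and $\ell\notin\mathcal E_\Gamma$, inequality (4) gives

$$\langle\nu-\bar\nu_\Gamma,x\rangle\ge\langle\theta,x\rangle\ge(1+6\eta)R_\Gamma .$$

Thus every nonterminal cell satisfies

$$\Delta_\Gamma\ge(1+4\eta)R_\Gamma. \tag{5}$$

Next, let $\Gamma'$ be the child of $\Gamma$ containing $x$. We have $\Delta_{\Gamma'}=\mathbb E_\mu[\langle\nu,x-\bar x_{\Gamma'}\rangle\mid\Gamma']$. Split the inner product along $W_\Gamma$, $W'_\Gamma\ominus W_\Gamma$ and the complement of $W'_\Gamma$. For regular pairs,

$$\langle\nu,x-\bar x_{\Gamma'}\rangle\le2N^{-4}+\frac2L\|\Pi_{W_\Gamma}^\perp\nu\|+\Big(1+\frac\eta2+\frac1L\Big)\|\Pi_{W'_\Gamma}^\perp\nu\|. \tag{6}$$

By Lemma 6(i), the right side has conditional expectation at most $(1+\eta)R_\Gamma$ given $\Gamma$. For irregular pairs, the left side is at most $8N^3$.

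Let $\Phi_t$ be the sum of $\mu(\Gamma)\Delta_\Gamma$ over the cells of depth $t$ that have no terminal proper ancestor. Combining (5) and (6),

$$\Phi_0\le8N^3,\qquad \Phi_{t+1}\le(1-\eta)\Phi_t+8N^{-17}.$$

Hence $\Phi_H\le N^{-3}/2$. Every nonterminal cell has $\Delta_\Gamma\ge N^{-3}$, so the terminal cells cover $\mu$-mass at least $1/2$.

Summing over the first terminal cell on each branch shows that the list

$$\mathcal L(x)=\bigcup_{\Gamma\ni x}\mathcal E_\Gamma$$

contains $\ell$ with $\mu$-probability at least $\eta/2-N^{-20}\ge\eta/3$. This list has size $O(hL^{1-\eta})$ and is computed from $O(h^2)$ adaptive linear measurements of $x$. Lemma 7 now gives $\mathbb P(A)=O(hL^{-\eta})$. The condition on $\|x\|$ fails with probability $e^{-\Omega(d)}$.

**The case $\lambda>0$.** Apply Lemma 6 with $\bar\nu=0$. Taking a random sign in part (i) shows that every $\nu\in D$ satisfies $\|\Pi_{W'}^\perp\nu\|\le R$ and $\|\Pi_W^\perp\nu\|\le R\log L$.

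By (3), all but $O(h^2)$ clusters have $\|\Pi_W\Pi_\ell\|^2\le(1+\alpha)/2$. For these clusters, every $\nu\in D\cap\mathcal S_\ell$ has norm $O(R\log L)$.

Normalize $x$ to unit length. Except with probability $O(L^{-\eta})$, we then have both of the following.

- Every $\nu\in D\cap\mathcal S_\ell$ satisfies $\langle\nu,x\rangle\le(1+\eta)R$. This uses $\|\Pi_{W'}x\|\le1/L$.
- Some $\theta\in D_\ell$ satisfies $\|\theta-rx\|\le2rL^{-\eta/4}$.

Take any $\lambda>0$ and a solution $c$ of (1) supported on cluster $\ell$. The optimality conditions give $\nu=(x-\hat x)/\lambda\in D\cap\mathcal S_\ell$ and $\langle\nu,\hat x\rangle=\|c\|_1$. Put $b=\langle x,\hat x\rangle$, so that $b^2\le\|\hat x\|^2\le b$. Then

$$r\big(b-2L^{-\eta/4}\sqrt b\big)\le\langle\theta,\hat x\rangle\le\|c\|_1=\frac{b-\|\hat x\|^2}\lambda\le\frac{b(1-b)}\lambda=b\langle\nu,x\rangle\le(1+\eta)Rb .$$

Since $r=(1+8\eta)R$, this forces $\|\hat x\|\le\sqrt b=O(L^{-\eta/4})<\varepsilon$.

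Together, the two cases bound the probability $p(S)$ of weak detection of a new point by $L^{-\eta/2}$.

**Data points.** Fix an index set $S$ and condition on its points. The other data points are independent. By Hoeffding's inequality, more than $Np(S)+N/L$ of them are weakly detected with probability at most $e^{-2N/L^2}$.

There are at most $e^{N/L^2}$ admissible index sets, each of size at most $N/L$. A union bound shows that, except with probability $e^{-d}$, every admissible $S$ has at most $N(L^{-\eta/2}+2/L)\le L^{-c}N$ weakly detected data points. □

## D: Random sampling case

We first show that random sampling attains the exponent of Theorem 2. The proof combines the certificate of [2] with the restricted isometry argument of [13].

**Proposition 3.** *Under the assumptions of Theorem 2, with $c$ and $C$ adjusted, let $S$ be a uniformly random set of size $T=\lceil dL^{1/(1-\alpha)+\varepsilon}\rceil$. Then each data point is detected with probability at least $1-L^{-c}$.*

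*Proof.* Put $\beta=\alpha/(1-\alpha)+\varepsilon$ and $\tau=(1-\eta)\sqrt{2\beta\log L}$, with $\eta$ small. Let $x$ be a data point of cluster $\ell$. Except with probability $O(1/L)$, it lies outside $S$ and its cluster has at least $T/(2L)$ selected points.

By (F2), caps of height $\tau/\sqrt d$ have measure at least $L^{-(1-\eta)\beta}$. By (F1), with probability at least $1-e^{-d}$, the dual optimum $\theta\in\mathcal S_\ell$ of cluster $\ell$ satisfies $\|\theta\|\le\sqrt d/\tau$.

Each point $x_j$ of another cluster is uniform on $\mathbb S^{M-1}$ and independent of $\theta$. Put $b_j=(|\langle\theta,x_j\rangle|-1+\eta)_+$ for the selected ones. Then

$$\mathbb E\|b\|^2=O\big(T\,L^{-(1-\eta)^4\beta/\alpha}\big)\le dL^{-3\eta},$$

because $1+\beta-\beta/\alpha<0$. So $\|b\|\le\sqrt d\,L^{-\eta}$, except with probability $L^{-\eta}$.

Let $X$ be the matrix of these points. Except with probability $Ne^{-\Omega(d)}$, two things hold. First, $\operatorname{tr}((I-\Pi_\ell)\Pi_k)\ge(1-\alpha)d/2$ for all $k\ne\ell$. Second, the independent radial factors that turn $X$ into a matrix $Y$ with $\mathcal N(0,\Pi_k/d)$ columns all lie in $[1/2,2]$.

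Given the subspaces and a unit vector $z$, the vector $(I-\Pi_\ell)Yz$ is Gaussian. Its covariance has trace in $[(1-\alpha)/2,\,1]$ and norm at most $1/d$. Concentration and a net give, except with probability $e^{-\Omega(d)}$,

$$\|(I-\Pi_\ell)Xz\|=\Theta(\|z\|)\quad\text{for all }s\text{-sparse }z,\qquad s=\Omega(d/\log T).$$

Now let $z$ be the part of a representation of $x$ that lies outside cluster $\ell$. Then $(I-\Pi_\ell)Xz=0$. Split $z$ into blocks of size $s$ by decreasing magnitude. The norms of the blocks after the first sum to at most $\|z\|_1/\sqrt s$. The last display bounds the first block by a constant times this sum. So $\|z\|=O(\|z\|_1/\sqrt s)$, and for $z\ne0$,

$$\langle\theta,Xz\rangle\le(1-\eta)\|z\|_1+\|b\|\|z\|<\|z\|_1 .$$

The representation then costs more than $\langle\theta,x\rangle$, which is attained within cluster $\ell$. □

For a random subsample, the probability of detecting a new point does not depend on the amount of unused data. Its threshold therefore stays at $dL^{1/(1-\alpha)\pm\varepsilon}$ as $N$ grows. Random subspaces have $\gamma^2\ge(1-\alpha)/2$ with high probability. So for fixed $\delta$ and $d=L^C$, Theorem 1 lowers the threshold of selection to $O(dL)$ once $\log N$ exceeds a constant times $L\log L$.

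On other arrangements, the advantage of selection is exponential.

**Proposition 4.** *Let $\mathcal S_1=e_1^\perp$ and $\mathcal S_2=e_2^\perp$ in $\mathbb R^{d+1}$. In the semi-random model, let $S$ be a uniformly random set of size $T\le e^{d/8}$, where $T=N$ is allowed. As $d\to\infty$, the probability that a given data point is detected tends to zero.*

By contrast, Theorem 1 applies here with $L=2$ and $\gamma=1$. From $N=d^{O(1)}$ points it selects $O(d)$ that detect 99% of the data. Using all the data detects almost none.

*Proof.* Let $x$ belong to cluster 1, and let $m$ be the number of other selected points of that cluster. If $m<d$, then $x$ is almost surely not detected. Otherwise, outside an event of probability $o(1)$, cluster 2 has at least $m/2$ selected points.

The dual optimum $\theta\in\mathcal S_1$ of cluster 1 is almost surely unique and determined by exactly $d$ constraints. Let $\Psi(t)$ be the measure of a cap of height $t$ in $\mathbb S^{d-1}$. Put $t=1/\|\theta\|$ and $V=2\Psi(t)$.

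We use the counting argument of [14]. The probability that $m$ further points leave $\theta$ feasible is

$$\mathbb E(1-V)^m=\binom md\Big/\binom{2m}d\le2^{-d}.$$

If $V\le d/(4m)$, then $(1-V)^m\ge e^{-d/3}$. So $\Psi(t)>d/(8m)$ with probability $1-o(1)$. Since $\Psi(1/2)\le e^{-d/8}$, this also gives $t\le1/2$.

The direction of $\theta$ is uniform. Hence, with probability $1-o(1)$, the vector $\theta'=\theta-\theta_2e_2\in\mathcal S_1\cap\mathcal S_2$ satisfies $1/\|\theta'\|\le t+\sqrt{\log d}/d$. By (F2), $|\Psi'|/\Psi=O(d)$ on $[0,0.6]$. Thus $\Psi(1/\|\theta'\|)\ge\sqrt d/(8m)$.

It follows that, with probability $1-o(1)$, cluster 2 has two selected points $a$ with $\langle\theta',a\rangle>1$ and first coordinates of opposite signs.

If $x$ were detected, some optimum of the full dual problem would have the form $\nu=\theta+se_1$. But $\langle\nu,a\rangle=\langle\theta',a\rangle+sa_1$ exceeds 1 at one of the two points, a contradiction. □
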